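# Online learning in MDPs with side information at every step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov decision processes whose rewards and transitions depend, through an unknown model, on side information that changes arbitrarily at every step. The learner follows a single trajectory, is never reset, and may see the side information only after acting. Abbasi-Yadkori and Neu (2014) asked whether consistent learning is possible in such problems. We determine the minimax regret up to logarithmic factors.

Let $\Theta$ be any finite class containing the true model, and let $\Pi$ be any finite class of policies. With $S$ states and $A$ actions, our algorithm has regret
$$\widetilde O\Big(\tau\sqrt{SAT\log|\Theta|}+\sqrt{\tau T\log|\Pi|}\Big)$$
against every policy in $\Pi$ whose expected reward over any interval depends on the starting state by at most $\tau$. Both terms are necessary. No mixing assumption is needed. The result extends to infinite state spaces and to classes of value functions.

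## 1 Introduction

Consider the long-term treatment of one patient with a chronic condition. The effect of today's dose depends on the patient's state, which earlier doses have shaped, and on outside circumstances such as diet or weather. These circumstances are recorded, but they change daily and follow no known law. Their effect has to be learned during the treatment, and the patient cannot be restarted.

Abbasi-Yadkori and Neu (2014) gave regret bounds for MDPs with side information in the episodic case, where the information is announced before an episode and stays fixed throughout it. They closed with two open problems. In the first, the side information is disclosed only after the learner has decided. In the second, there is a single trajectory, and new side information arrives at every transition.

Cutting the trajectory into episodes does not give $\sqrt T$ regret. Each cut has a cost, episodic bounds grow with the episode length, and episodic algorithms need the side information in advance. There is also a statistical obstacle. Changing policy is costly in an MDP, and with switching costs even two-armed adversarial bandits have regret of order $T^{2/3}$ (Dekel et al., 2014).

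We solve both problems at once, with $\sqrt T$ regret and for an arbitrary finite model class. In our algorithm each model nominates a policy, and the learner follows one randomly drawn model. The models bet against each other on the observed transitions, and the bets determine their weights.

The difficulty is deciding when to settle the bets. While an unusual model is being followed, the stakes must be high, so settlement must come soon. But settlement times that depend on the followed model bias its distribution. We remove this bias exactly by adding a small stream of random jumps toward the unusual models.

## 2 Background

For a distribution $p$ on a finite set, write $\mathbb E_p u=\sum_f p(f)u(f)$. The span of a function is $\mathrm{sp}(u)=\sup u-\inf u$. The sign of a vector is taken coordinatewise, with $\mathrm{sgn}(0)=0$. Logarithms are natural unless a base is shown.

Let $p,p'$ be distributions with full support. A *lazy move* of $g$ from $p$ to $p'$ keeps $g$ with probability $\min\{1,p'(g)/p(g)\}$. Otherwise it draws a new element with probability proportional to $(p'-p)_+$. If $g\sim p$, the result has law $p'$. The following lemma is the usual analysis of lazy exponential weights (Geulen et al., 2010).

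**Lemma 1.** *Let $p'\propto p\,e^{\eta u}$, where $\mathrm{sp}(u)\le b$. Then for every $f$,*
$$\log\frac{p'(f)}{p(f)}\ge \eta\big(u(f)-\mathbb E_p u\big)-\frac{\eta^2b^2}{8}.$$
*A lazy move from $p$ to $p'$ changes any given element with probability at most $\eta b$.*

*Proof.* The first claim is Hoeffding's lemma. The second follows from $p'\ge e^{-\eta b}p$. ∎

## 3 The learning problem

There are $S$ states and $A$ actions. The side information $x_1,\dots,x_T$ is an arbitrary sequence, fixed in advance and unknown to the learner. At step $t$ the learner is in state $s_t$, chooses an action $a_t$, receives a reward $R_t\in[0,1]$, and moves to $s_{t+1}$.

When choosing $a_t$, the learner has seen $x_1,\dots,x_{t+k}$ for some fixed $k\ge-1$. The value $k=0$ means that side information arrives just before the action, and $k=-1$ means that it arrives just after. Our upper bound holds for every $k$.

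A *model* $\theta$ specifies mean rewards $r_\theta(x,s,a)\in[0,1]$ and transition probabilities $P_\theta(\cdot\mid x,s,a)$. A *policy* $\pi$ specifies an action $\pi(t,s)$, which may depend on all side information seen so far. The learner is given a class $\Theta$ of $M$ models, a class $\Pi$ of $N$ policies, and a number $\tau\ge1$.

Let $W^{\theta,\pi}_{i,j}(s)$ be the expected reward of $\pi$ in model $\theta$ over steps $i,\dots,j$, starting from $s_i=s$. It is zero if $i>j$. The pair $(\theta,\pi)$ is *stable up to $t$* if
$$\mathrm{sp}\big(W^{\theta,\pi}_{i,j}\big)\le\tau\qquad\text{for all }i\le j\le t.$$
If $\theta_*$ is the true model, the regret against $\pi$ is
$$\mathfrak R_T(\pi)=W^{\theta_*,\pi}_{1,T}(s_1)-\mathbb E\sum_{t=1}^T R_t .$$
Thus $\pi$ is evaluated along its own trajectory.

We compete with policies that are stable in the true model. Under the uniform mixing assumption of Even-Dar et al. (2009), with mixing time $\tau_0$, every policy is stable with $\tau=1+\tau_0$.

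Some condition of this kind is necessary, even if the model is known and every kernel is irreducible. Take two states. Let the first action reach the state it names with probability $3/4$, and let every later step swap the states. From step 2 on, let the side information reward one of the two resulting orbits, chosen by a fair coin. For $k\le0$, every learner loses $(T-1)/4$ on average to the better first action.

## 4 Algorithm

Set $D=SA$ and
$$\ell=1+2\log T,\quad \Lambda=\frac14\sqrt{\frac{DT}{\log (2M)}},\quad \eta=\frac1{144\,\tau\ell\Lambda},\quad \xi=\sqrt{\frac{\log N}{\tau T}}.$$
We assume $1\le\Lambda\le T$, since otherwise our regret bound exceeds $T$. The letters $f,f',g,g'$ also denote models.

**Nominations.** Define the score
$$c_t(\theta,\pi)=\big(W^{\theta,\pi}_{1,t}(s_1)-W^{\theta,\pi}_{1,t-1}(s_1)\big)\,\mathbb I\{(\theta,\pi)\text{ is stable up to }t\}\in[0,1].$$
Each model $\theta$ keeps a distribution $\mu_t^\theta(\pi)\propto\exp\big(\xi\sum_{u<t}c_u(\theta,\pi)\big)$ on $\Pi$. It draws a nominee $\pi_1^\theta\sim\mu^\theta_1$ and updates it by lazy moves, so that $\pi^\theta_t\sim\mu^\theta_t$. With $\pi_0^\theta=\pi_1^\theta$, the *claim* of the model is
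$$\gamma_t(\theta)=c_t(\theta,\pi_t^\theta)-\tau\,\mathbb I\{\pi^\theta_t\ne\pi^\theta_{t-1}\}.$$
Note that $\mathrm{sp}(\gamma_t)\le2\tau$. Nominees and claims do not depend on the learner's trajectory.

**Loads.** The learner keeps a distribution $p_t$ on $\Theta$. Encode the prediction of model $f$ and the actual outcome as vectors in $\mathbb R^{1+S}$:
$$z^f_t(s,a)=\big(r_f(x_t,s,a),\,P_f(\cdot\mid x_t,s,a)\big),\qquad Y_t=\big(R_t,\,e_{s_{t+1}}\big),$$
where $e_s$ is the indicator vector of $s$. For each $t,s,a$, which we suppress in the notation, let
$$\Delta(f,f')=\|z^f-z^{f'}\|_1,\qquad \alpha(g,g')=\mathbb P_{f,f'\sim p_t}\big[\Delta(f,f')\ge\Delta(g,g')\big],$$
$$w(g,g')=\min\{1/\alpha(g,g'),\,\Lambda\}.$$
Here and below, models drawn from $p_t$ inside a probability or expectation are independent. Define
$$\lambda_t(g)=\max_{s,a}\ \mathbb E_{g'\sim p_t}w(g,g'),\qquad \beta_t(g)=\frac{\lambda_t(g)}{2\Lambda},\qquad\bar\beta_t=\mathbb E_{p_t}\beta_t .$$
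The *load* $\lambda_t(g)$ is large when $g$ disagrees with the other models by an unusual amount. Both $\beta_t(g)$ and $\bar\beta_t$ are at most $1/2$.

> **Algorithm 1.** Let $p_1$ be uniform, draw $g_1\sim p_1$, and open a block. For $t=1,\dots,T$:
>
> 1. Play $a_t=\pi^{g_t}_t(t,s_t)$ and observe $Y_t$ and the new side information.
> 2. Compute $p_t^+\propto p_t\,e^{\eta\gamma_t}$.
> 3. Do exactly one of the following.
>    - **Close**, with probability $\beta_t(g_t)$. Settle the block to obtain $p_{t+1}$, draw a fresh $g_{t+1}\sim p_{t+1}$, and open a new block.
>    - **Jump**, with probability $\bar\beta_t$. Draw $g$ from the distribution $p_t\beta_t/\bar\beta_t$.
>    - **Stay**, otherwise. Put $g=g_t$.
> 4. After a jump or a stay, put $p_{t+1}=p_t^+$ and obtain $g_{t+1}$ by a lazy move of $g$ from $p_t$ to $p_t^+$.
>
> At $t=T$ the block is always closed.

**Settlement.** Split the closed block into *runs*, the maximal intervals on which the pair $(g_t,\pi_t^{g_t})$ is constant. Consider a run $[i,j]$ with pair $(\theta,\pi)$. Let $j'$ be the last step of the run up to which this pair is stable, with $j'=i-1$ if there is none. Put
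$$y_t=\Big(1,\ W^{\theta,\pi}_{t+1,j'}-\min_s W^{\theta,\pi}_{t+1,j'}(s)\Big)\ \text{ for }i\le t\le j',\qquad y_t=0\ \text{ for }j'<t\le j .$$
Stability gives $\|y_t\|_\infty\le\tau$.

With $z,\Delta,w$ evaluated at $(t,s_t,a_t)$, define for every model $f$
$$\delta_t(f)=\langle y_t,\,Y_t-z^f\rangle,$$
$$v_t(f)=2\,\mathbb E_{g',f'\sim p_t}\Big[w(g_t,g')\,\mathbb I\{\Delta(f,f')\ge\Delta(g_t,g')\}\,\mathrm{sgn}(z^f-z^{f'})\Big],$$
$$B_t(f)=\delta_t(f)+\tau\langle v_t(f),\,Y_t-z^f\rangle .$$
Since $\|Y_t-z^f\|_1\le3$, we have $|\delta_t(f)|\le3\tau$. The number $B_t(f)$ is the payoff of a bet that is fair according to $f$. Its second part pits pairs of models against each other, so that the pair as a whole loses whatever the outcome.

Now let $[i,j]$ be the whole block. Call it *regular* if $\sum_{t=i}^j\beta_t(g_t)\le\ell$. For a regular block, $p_{j+1}$ is the normalization of
$$\tilde p(f)=p_j^+(f)+\sum_{t=i}^jp_t(f)\big(\eta B_t(f)+8\eta^2B_t(f)^2\big).\tag{1}$$
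Lemma 5 shows that these weights are positive. For an irregular block, put $p_{j+1}=p_j^+$.

## 5 Analysis

We make one assumption.

**Assumption 1.** There is a $\theta_*\in\Theta$ such that, given the past and $a_t$, the reward $R_t$ has mean $r_{\theta_*}(x_t,s_t,a_t)$ and the state $s_{t+1}$ has law $P_{\theta_*}(\cdot\mid x_t,s_t,a_t)$.

**Theorem 1.** *Under Assumption 1, for every sequence of side information and every $\pi\in\Pi$ such that $(\theta_*,\pi)$ is stable up to $T$, Algorithm 1 satisfies*
$$\mathfrak R_T(\pi)\le 80\,\tau(1+2\log T)\sqrt{SAT\log(2M)}+3\sqrt{\tau T\log N}.$$
*It uses a number of arithmetic operations polynomial in $M,N,S,A,T$.*

The proof rests on four more lemmas. Until its last step we condition on all nominations, so that the claims $\gamma_t$ are fixed functions.

For a block that opens at step $i$, let $\mathcal G$ be the history just before $g_i$ is drawn. The *schedule* of the block consists of its last step $j$ and the models $g_i,\dots,g_j$. Loads do not depend on the states visited. Hence the schedule is a function of $\mathcal G$ and the learner's coins alone. Moreover, $p_t$ is determined by $\mathcal G$ for as long as the block stays open.

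The first lemma shows that the jumps cancel the bias caused by closing.

**Lemma 2.** *For every $t$,*
$$\mathbb E\,\gamma_t(g_t)=\mathbb E\,\mathbb E_{p_t}\gamma_t\qquad\text{and}\qquad\mathbb E\,\beta_t(g_t)=\mathbb E\,\bar\beta_t .$$
*The expected number of steps in irregular blocks is at most one.*

*Proof.* Condition on $\mathcal G$ for a block opening at $i$. We claim that $g_t\sim p_t$, given that the block contains step $t$. This holds for $t=i$. Suppose it holds for some $t<T$. The probability that the block is not closed at $t$ and that line 3 produces $g=f$ is
$$p_t(f)\big(1-\beta_t(f)-\bar\beta_t\big)+p_t(f)\beta_t(f)=(1-\bar\beta_t)\,p_t(f).$$
So $g\sim p_t$ given that the block continues, and the lazy move gives $g_{t+1}\sim p_{t+1}$. This proves the claim. Summing over the opening step of the block that contains $t$ gives the two identities.

The process
$$\mathbb I\{\text{the block survives step }t\}\prod_{u=i}^t\big(1-\beta_u(g_u)\big)^{-1},\qquad i-1\le t<T,$$
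is a nonnegative martingale with mean one. If the block $[i,j]$ is irregular, the value of this process at $j-1$ is at least $e^{\ell-1/2}\ge T^2$. By the maximal inequality, this has probability at most $T^{-2}$. There are at most $T$ blocks, each of length at most $T$. ∎

**Lemma 3.** *The loads and bets have the following properties.*

- **(B1)** $1\le\lambda_t\le\Lambda$ *and* $\mathbb E_{p_t}\lambda_t\le D\ell$.
- **(B2)** $|B_t(f)|\le9\tau\lambda_t(g_t)$ *for all $f$, and* $\mathbb E_{p_t}B_t^2\le81\tau^2\lambda_t(g_t)$.
- **(B3)** $\mathbb E_{p_t}B_t\le\delta_t(g_t)+6\tau\beta_t(g_t)$.
- **(B4)** *Given $\mathcal G$ and the schedule of a block, the payoffs $B_t(\theta_*)$ in that block are martingale differences.*

*Proof.* (B1) The first claim follows from $1\le w\le\Lambda$. Fix $(s,a)$ and draw $g,g'\sim p_t$. Then $\alpha(g,g')$ is the upper tail probability of the random variable $\Delta(g,g')$, evaluated at that variable. Hence $\mathbb P[\alpha\le u]\le u$ for all $u\ge0$, and
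$$\mathbb E\,w\le1+\int_1^\Lambda\frac{dv}{v}=1+\log\Lambda\le\ell .$$
Bounding the maximum over $(s,a)$ by the sum gives the second claim.

(B2) Write $g=g_t$. By definition $\|v_t(f)\|_\infty\le2\lambda_t(g)$. Also
$$\mathbb E_{f\sim p_t}\|v_t(f)\|_\infty\le2\,\mathbb E_{g'}\big[w(g,g')\alpha(g,g')\big]\le2 .$$
We have $|B_t(f)|\le3\tau(1+\|v_t(f)\|_\infty)$. Thus $|B_t(f)|\le9\tau\lambda_t(g)$ and $\mathbb E_{p_t}|B_t|\le9\tau$. Multiplying these two bounds gives the bound on the second moment.

(B3) Exchanging $f$ and $f'$ reverses the sign vector and preserves the indicator. Averaging over this exchange cancels $Y_t$:
$$\begin{aligned}\mathbb E_f\langle v_t(f),Y_t-z^f\rangle&=-\mathbb E_{g',f,f'}\big[w(g,g')\,\mathbb I\{\Delta(f,f')\ge\Delta(g,g')\}\,\Delta(f,f')\big]\\&\le-\mathbb E_{g'}\big[w(g,g')\,\alpha(g,g')\,\Delta(g,g')\big].\end{aligned}$$
On the other hand, $\mathbb E_f\,\delta_t(f)\le\delta_t(g)+\tau\,\mathbb E_{g'}\Delta(g,g')$. Therefore
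$$\mathbb E_{p_t}B_t\le\delta_t(g)+\tau\,\mathbb E_{g'}\big[(1-w\alpha)\Delta\big],$$
with $w,\alpha,\Delta$ evaluated at $(g,g')$. Here $\Delta\le3$, and $1-w\alpha\in[0,1]$ vanishes unless $w=\Lambda$. By Markov's inequality, that event has probability at most $\lambda_t(g)/\Lambda=2\beta_t(g)$.

(B4) Given $\mathcal G$ and the schedule, $y_t$ is a constant and $v_t(\theta_*)$ is a function of $(s_t,a_t)$. The schedule depends only on $\mathcal G$ and the learner's coins, so conditioning on it preserves Assumption 1. Hence $Y_t-z^{\theta_*}$ has conditional mean zero. ∎

Let $C$ be the number of steps $t<T$ at which a block closes or $g_{t+1}\ne g_t$.

**Lemma 4.** *On every trajectory,*
$$\sum_{t=1}^T\big(\gamma_t(g_t)+\delta_t(g_t)\big)\le\sum_{t=1}^TR_t+\tau(1+C).$$
*Moreover, $\mathbb E\,C\le2\sum_t\mathbb E\bar\beta_t+2\eta\tau T$.*

*Proof.* Take a run $[i,j]$ with pair $(\theta,\pi)$, and let $j'$ be as in Section 4. Drop the superscripts of $W$. For $i\le t\le j'$ the learner plays $\pi(t,s_t)$, so the Bellman equation of model $\theta$ gives
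$$\delta_t(\theta)=R_t+W_{t+1,j'}(s_{t+1})-W_{t,j'}(s_t).$$
For $t>j'$ we have $\delta_t(\theta)=0\le R_t$. Thus $\sum_{t=i}^j\delta_t(\theta)\le\sum_{t=i}^jR_t-W_{i,j'}(s_i)$.

Next, $\sum_{t=i}^jc_t(\theta,\pi)=W_{1,j'}(s_1)-W_{1,i-1}(s_1)$ is an average of $W_{i,j'}$ over starting states. By stability it is at most $W_{i,j'}(s_i)+\tau$. Hence
$$\sum_{t=i}^j\big(c_t(\theta,\pi)+\delta_t(\theta)\big)\le\sum_{t=i}^jR_t+\tau .$$
All but $1+C$ runs begin because the followed model changes its nominee. For those runs the extra $\tau$ is already subtracted in $\gamma_t$. Summing over runs proves the first claim.

A step counted by $C$ involves a close, a jump, or a lazy move that changes the model. By Lemmas 2 and 1, these have probabilities $\mathbb E\bar\beta_t$, $\mathbb E\bar\beta_t$ and at most $2\eta\tau$. ∎

**Lemma 5.** *For a regular block $[i,j]$, the weights (1) are positive. Given $\mathcal G$ and the schedule,*
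$$\mathbb E\log\frac{p_{j+1}(\theta_*)}{p_j^+(\theta_*)}\ge-\eta\,\mathbb E\sum_{t=i}^j\big(\delta_t(g_t)+15\tau\beta_t(g_t)\big).$$

*Proof.* Regularity means $\sum_t\lambda_t(g_t)\le2\Lambda\ell$. By (B1), the block has at most $2\Lambda\ell$ steps. Fix $f$ and let $\rho_t=p_t(f)/p_j^+(f)$. Then $\rho_t\le e^{4\eta\tau\Lambda\ell}\le2$. By (B2), $\eta\sum_t|B_t(f)|\le18\eta\tau\Lambda\ell=1/8$.

Write $\tilde p(f)/p_j^+(f)=1+X+Z$, where
$$X=\eta\sum_t\rho_tB_t(f),\qquad Z=8\eta^2\sum_t\rho_tB_t(f)^2 .$$
The bounds above give $|X|\le1/4$ and $0\le Z\le1/4$, which proves positivity. Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$,
$$\log(1+X+Z)\ge X+Z-2X^2-2Z^2\ge X+Z/2-2X^2 .$$
Take $f=\theta_*$. The $\rho_t$ are fixed by the conditioning, so (B4) gives $\mathbb EX=0$ and
$$2\,\mathbb EX^2=2\eta^2\,\mathbb E\sum_t\rho_t^2B_t(\theta_*)^2\le\mathbb EZ/2 .$$
Hence $\mathbb E\log\big(\tilde p(\theta_*)/p_j^+(\theta_*)\big)\ge0$.

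It remains to bound the normalizer. By $\log(1+u)\le u$, (B2) and (B3),
$$\log\sum_f\tilde p(f)\le\eta\sum_t\big(\delta_t(g_t)+6\tau\beta_t(g_t)+648\,\eta\tau^2\lambda_t(g_t)\big).$$
Finally, $648\,\eta\tau^2\lambda_t=9\tau\beta_t/\ell\le9\tau\beta_t$. ∎

*Proof of Theorem 1.* The quantity $\log p_t(\theta_*)$ increases by at most $\log M$ in total. We bound its increments from below. For the updates $p_t\to p_t^+$ we use Lemma 1 with $b=2\tau$, and for regular settlements we use Lemma 5. An irregular settlement has increment zero, which is at least $-\eta\sum_t(\delta_t(g_t)+3\tau)$. Taking expectations and applying Lemma 2,
$$\frac{\log M}{\eta}\ge\mathbb E\sum_{t=1}^T\Big(\gamma_t(\theta_*)-\gamma_t(g_t)-\delta_t(g_t)-15\tau\bar\beta_t\Big)-\frac{\eta\tau^2T}2-3\tau .$$
Now apply Lemma 4, and then $\bar\beta_t\le D\ell/(2\Lambda)$ from (B1):
$$\begin{aligned}\mathbb E\sum_{t=1}^T\big(\gamma_t(\theta_*)-R_t\big)&\le\frac{\log M}\eta+17\tau\sum_t\mathbb E\bar\beta_t+\frac52\eta\tau^2T+4\tau\\&\le144\,\tau\ell\Lambda\log M+\frac{9\tau\ell DT}{\Lambda}+4\tau\\&\le80\,\tau\ell\sqrt{DT\log(2M)}.\end{aligned}\tag{2}$$

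It remains to average over the nominations. Since $(\theta_*,\pi)$ is stable, $\sum_tc_t(\theta_*,\pi)=W^{\theta_*,\pi}_{1,T}(s_1)$. For $N\ge2$, Lemma 1 applied to $\mu_t^{\theta_*}$ with $b=1$ gives
$$W^{\theta_*,\pi}_{1,T}(s_1)-\mathbb E\sum_t\gamma_t(\theta_*)\le\frac{\log N}{\xi}+\frac{\xi T}8+\tau\xi T\le3\sqrt{\tau T\log N}.$$
For $N=1$ the left side is zero. Adding (2) proves the regret bound.

All values $W$ are computed by backward induction, and all other quantities are sums over tuples of at most four models. This gives the bound on the number of operations. ∎

## 6 Lower bound

Both terms of Theorem 1 are needed, even when every policy is stable.

**Theorem 2.** *Let $k\in\{-1,0\}$, $S\ge4$, $A\ge2$, $\tau\ge3\lceil\log_2S\rceil$, $N\ge M\ge\tau SA$ and $T\ge\tau^2SA\log N$. For every algorithm there is an instance with $|\Theta|\le M$ and $|\Pi|\le N$, satisfying Assumption 1 and with all policies stable, on which*
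$$\max_{\pi\in\Pi}\mathfrak R_T(\pi)\ge c\left(\tau\sqrt{\frac{SAT\log M}{\log(\tau SA)}}+\sqrt{\tau T\log N}\right),$$
*where $c>0$ is an absolute constant.*

*Proof.* It suffices to obtain each term separately. In both constructions, time is divided into epochs of at most $\tau$ steps. At the end of an epoch, every state moves to a common starting state. Any steps left over at the end give no reward. Thus all policies are stable.

*First term.* We use the following fact from the proof of Theorem 5.1 of Auer et al. (2002). Suppose $K\ge2$ Bernoulli arms have mean $1/2$, except for a uniformly chosen one of mean $1/2+\varepsilon$. If $n\ge K$ and $\varepsilon=\frac14\sqrt{K/n}$, then every algorithm has expected regret at least $\sqrt{Kn}/20$ against that arm over $n$ rounds.

Let $H=\lfloor\tau/3\rfloor$ and use epochs of length $3H$. The states are the starting state, a good state, a bad state, and $S-3$ nodes of an $A$-ary tree filled breadth first. The tree has at most $H$ levels. It has $(S-3)(A-1)+1$ *exits*, meaning state-action pairs with no child node.

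During the first $H$ steps, the learner chooses when to move from the starting state to the root; at step $H$ the move is forced. It then walks to an exit, which leads at random to the good or the bad state. It stays there until the epoch ends. The good state pays one per step during the last $H$ steps, and all other rewards are zero.

Call a pair consisting of a departure time and an exit an *arm*. The number $K$ of arms satisfies $\max\{4,\tau SA/48\}\le K\le\tau SA$. The side information includes the position within the epoch, so each arm can have its own probability of reaching the good state.

Form $J=\lfloor\log M/\log K\rfloor\ge1$ phases, each with $n=\lfloor T/(3HJ)\rfloor\ge K$ epochs. The side information also names the phase. A model selects one special arm per phase, and $\Pi$ contains the policy that plays the special arms of each model. Both classes have size $K^J\le M$. For a uniformly drawn model, the phases are independent bandit problems with rewards multiplied by $H$. The expected regret is therefore at least $HJ\sqrt{Kn}/20=\Omega(\tau\sqrt{SATJ})$.

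*Second term.* Use a single known model and epochs of length $\lfloor\tau\rfloor$. The first action selects one of two states, where the learner stays for the rest of the epoch. The later side information reveals a fair coin, which determines the state that pays one per step.

Form $J=\lfloor\log_2N\rfloor$ phases of $n=\lfloor T/(\lfloor\tau\rfloor J)\rfloor\ge1$ epochs. Let $\Pi$ contain the $2^J$ policies whose choice is constant within each phase. In expectation, the learner wins $n/2$ epochs per phase, while the better constant choice wins $n/2+\Omega(\sqrt n)$. So some fixed sequence of coins forces regret $\Omega(\tau J\sqrt n)=\Omega(\sqrt{\tau T\log N})$. ∎

## 7 Extensions

We first return to the generalized linear model of Abbasi-Yadkori and Neu (2014). There, each transition probability is a link function applied to a linear function of $n$ features of $x$. Each mean reward has the same form, with $m$ features.

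**Corollary 1.** *For a Lipschitz link and bounded features and parameters, regret*
$$\widetilde O\big(\tau SA\sqrt{(Sn+m)T}+\sqrt{\tau T\log N}\big)$$
*is attainable against every stable policy in $\Pi$. No lower bound on the slope of the link is needed.*

*Proof.* Choose a finite set of valid parameters such that every valid prediction vector $z$ is uniformly approximated within $T^{-2}$ in $\ell_1$ norm. A set with $\log M=\widetilde O(SA(Sn+m))$ suffices. Round the observed rewards randomly to $\{0,1\}$ without bias, and run Algorithm 1 with $\tau+2$ in place of $\tau$.

The true process can be coupled with one that obeys its approximating model, so that the two differ with probability at most $1/T$. Every expected sum of rewards then changes by at most one. Thus the comparator is stable in the approximating model with parameter $\tau+2$, and the regret changes by at most two. Theorem 1 now applies. ∎

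With mixing and a short lookahead, the learner can compete with the optimal policy that knows the model and the entire sequence of side information.

**Corollary 2.** *Let Assumption 1 hold. Suppose that at each step any two of the distributions $P_{\theta_*}(\cdot\mid x_t,s,a)$ are within total variation distance $1-1/\tau$, and that $k\ge\tau\log(\tau T)$. Then regret $O\big(\tau\ell\sqrt{SAT\log(2M)}\big)$ is attainable against this optimal policy.*

*Proof.* The assumption implies that each Bellman operator, for a policy or for the optimum, contracts the span of differences by a factor $1-1/\tau$. It also gives every value function span at most $\sum_{u\ge0}(1-1/\tau)^u=\tau$.

For each $\theta$, put into $\Pi$ the policy that plays the first action of an optimal plan for steps $t,\dots,\min\{t+k,T\}$. Then $N\le M$. For $\theta_*$, the truncated and full optimal values from step $t+1$ differ by a function of span at most $\tau(1-1/\tau)^k\le1/T$. So this policy loses at most $1/T$ per step to the optimum. Apply Theorem 1. ∎

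Finally, $SA$ can be replaced by a dimension, and models can be replaced by value functions. The state and action spaces may now be infinite.

**Theorem 3.**

*(a) Let Assumption 1 hold. Suppose that for each $t$, the functions of $\theta$ given by $1$, $r_\theta(x_t,s,a)$ and $P_\theta(U\mid x_t,s,a)$, over all $s,a$ and measurable sets $U$, span a space of dimension at most $d$. Then the regret bound of Theorem 1 is attainable with $2d$ in place of $SA$.*

*(b) Suppose instead that each $f\in\Theta$ specifies a policy $\pi^f$, numbers $\gamma_t(f)\in[0,1]$, and functions $h^f_t(s)\in[0,\tau]$ and $Q^f_t(s,a)\in[0,\tau+1]$ with*
$$Q^f_t\big(s,\pi^f(t,s)\big)=\gamma_t(f)+h_t^f(s).$$
*Assume that $\gamma_t,Q_t,h_{t+1}$ are determined by the side information seen before step $t+1$. Assume that for each $t$, the functions of $f$ given by $1$, $Q_t^f(s,a)$ and $h^f_{t+1}(s)$ span a space of dimension at most $d$. If some $\theta_*\in\Theta$ satisfies*
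$$Q_t^{\theta_*}(s_t,a_t)=\mathbb E\big[R_t+h^{\theta_*}_{t+1}(s_{t+1})\mid\text{past},a_t\big]$$
*whatever actions are taken, then regret $\tau+80\tau\ell\sqrt{2dT\log(2M)}$ is attainable against $\pi^{\theta_*}$.*

Part (b) asks only that the class contain a solution of the comparator's Poisson equation. In a finite MDP one can always take $d=SA+S+1$. We make no claim about running time in Theorem 3.

*Proof.* In case (a), keep the nominations and the residuals $\delta_t$ of Section 4, with integrals and infima in place of sums and minima. In case (b), let $f$ always nominate $\pi^f$, and put
$$\delta_t(f)=R_t+h_{t+1}^f(s_{t+1})-Q_t^f(s_t,a_t).$$
Then $|\delta_t|\le3\tau$, and Lemma 4 holds because $h$ telescopes over each run. The same telescoping shows that $\pi^{\theta_*}$ earns at most $\tau+\sum_t\gamma_t(\theta_*)$ in expectation.

In both cases $\delta_t(f)$ is a linear function of a vector $\phi(f)\in\mathbb R^d$, where $\phi$ is determined by the side information seen before step $t+1$. We construct new loads and bets that satisfy (B1)–(B4) with $D=2d$. The loads again do not depend on the states visited, so the proof of (2) is unchanged.

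For a model $g$ and independent $f_1,\dots,f_n\sim p_t$, let $E_n(g)$ be the event that $\phi(g)=\sum_ib_i\phi(f_i)$ for some $b$ with $\|b\|_2\le1$. On this event let $b$ be the solution of least norm, and otherwise let $b=0$.

Put $f_0=g$. Let $G$ be the orthogonal projection onto the column space of the matrix with rows $\phi(f_0),\dots,\phi(f_n)$. Then $\phi(f_0)=\sum_{i\ge0}G_{0i}\phi(f_i)$ and $\sum_iG_{0i}^2=G_{00}$. If $G_{00}\le1/2$, the coefficients $G_{0i}/(1-G_{00})$ for $i\ge1$ have squared norm $G_{00}/(1-G_{00})\le1$, so $E_n(g)$ holds. When $g\sim p_t$, exchangeability and $\operatorname{tr}G\le d$ show that $E_n(g)$ fails with probability at most $2d/(n+1)$.

Let $n(g)$ be the least $n\ge1$ with $\mathbb P[E_n(g)]\ge1/2$, and set $\lambda_t(g)=\min\{n(g),\Lambda\}$. Markov's inequality gives $\mathbb P_{g\sim p_t}[n(g)>v]\le4d/v$ for $v\ge1$. Hence $\mathbb E_{p_t}\lambda_t\le1+4d\log\Lambda\le2d\ell$, which is (B1).

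If $n(g_t)>\Lambda$, put $B_t=0$. Then $\beta_t(g_t)=1/2$, so (B2) and (B3) hold. Otherwise take $g=g_t$ and $n=n(g)$, and put
$$\kappa(f)=\frac{n\,\mathbb E[b_1\mid f_1=f]}{\mathbb P[E_n(g)]},\qquad B_t(f)=\kappa(f)\,\delta_t(f).$$
By symmetry $\mathbb E_{p_t}[\kappa\phi]=\phi(g)$. Thus $\mathbb E_{p_t}B_t=\delta_t(g)$, which gives (B3). Also $|\kappa|\le2n$ and $\mathbb E_{p_t}\kappa^2\le4n^2\,\mathbb Eb_1^2\le4n$, which gives (B2). Finally, $\kappa$ is fixed by $\mathcal G$ and the schedule, which gives (B4). ∎

For example, take a bandit with $A$ arms and unit switching costs, with mean rewards given by any finite class of functions of the side information. Let the state be the previous arm and rescale the rewards to $[0,1]$. Part (a) applies with $d=A+1$, and with $\tau=1$ for policies that ignore the state. The regret is $\widetilde O(\sqrt{AT\log M}+\sqrt{T\log N})$. So the $T^{2/3}$ barrier disappears under realizability, with no further structure on the class.

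## 8 Conclusions

We have shown that side information can be used on a single trajectory, even when it changes arbitrarily and is seen only after acting. In the range covered by Theorem 2, the minimax regret is $\tau\sqrt{SAT\log M}+\sqrt{\tau T\log N}$ up to factors logarithmic in $T$, $\tau$, $S$ and $A$. We know of no earlier $\sqrt T$ bound for this problem with an unknown model.

The closest result is that of Abbasi-Yadkori et al. (2013), who treat the problem of Yu and Mannor (2009) when the whole transition kernel and loss function are revealed after each step. This is our case $M=1$. They obtain regret of order $\sqrt{T\log N}$ when all policies mix uniformly, and our nominations are essentially their algorithm. Theorem 1 needs only the realized transitions and the stability of the comparator. If kernels are neither revealed nor modelled, the regret can be exponential in the horizon even with resets (Tian et al., 2021; see also Schlisselberg et al., 2026).

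The episodic problem has been studied for generalized linear models (Modi and Tewari, 2020) and for general classes (Foster et al., 2021; Levy et al., 2023, 2026). These works use resets and see the context before planning. Pla et al. (2026) give PAC bounds for exogenous contexts that are drawn at random.

Several of our ingredients have precedents. Weighting models by the reward they promise is the idea of Feel-Good Thompson sampling (Zhang, 2022). Appel and Kosoy (2025) treat hypotheses as bettors in episodic decision problems. Our pairwise bets are Scheffé tests (Devroye and Lugosi, 2001), and the linear update (1) is related to Prod (Cesa-Bianchi et al., 2007). The exchangeability argument in Theorem 3 follows Cohen et al. (2015). The first lower bound combines the MDPs of Domingues et al. (2021) with the multiple contexts of Agarwal et al. (2012). The main new elements are the loads and the close-and-jump rule, which together keep the bets bounded and the sampling unbiased while the learner rarely switches.

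Our bounds hold in expectation, require $\tau$ as an input, and assume that the side information does not react to the learner. Algorithm 1 also enumerates $\Theta$ and $\Pi$. A running time polynomial in $\log N$ should not be expected in general, since Abbasi-Yadkori et al. (2013) reduce agnostic parity learning to online MDPs with revealed, changing kernels. It remains open whether the same regret can be attained efficiently with optimization oracles for the two classes.
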